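# Inertial projection method for Lipschitz monotone equations: acceleration governed by the asymmetry of the Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be monotone and $L$-Lipschitz on $\mathbb R^n$, with a zero in a closed convex set $\Omega$ within distance $R$ of the starting point. We give a derivative-free inertial projection method whose iterates converge to the nearest solution. If its first trial step is at least $1/L$, it finds $w\in\Omega$ with $\|T(w)\|\le\varepsilon$ in $O(\kappa+\sqrt{\beta/L}\,\kappa^2)$ evaluations, plus a logarithmic term for adjusting that step. Here $\kappa=LR/\varepsilon$, and $\beta\in[0,L]$ measures the asymmetry of the Jacobian. For $\Omega=\mathbb R^n$ the bound improves to $O(\sqrt\kappa+\sqrt{\beta/L}\,\kappa)$. The method is given none of $L,\beta,R$, and no splitting of $T$. For every $\beta$, both orders are optimal among deterministic methods in sufficiently high dimension.

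*Key words and phrases.* Monotone equations, convex constraints, inertial algorithm, derivative-free method, evaluation complexity, signal recovery.

## 1. Introduction

Fix a nonempty closed convex set $\Omega\subseteq\mathbb R^n$ and a map $T:\mathbb R^n\to\mathbb R^n$. Suppose that $T$ is $L$-Lipschitz in the Euclidean norm and monotone, so that $\langle T(w)-T(z),w-z\rangle\ge0$ for all $w,z$. We study the problem

$$\text{find } w\in\Omega \text{ with } T(w)=0. \tag{1}$$

Its solution set $S$ is assumed nonempty. An *$\varepsilon$-solution* is a point $w\in\Omega$ with $\|T(w)\|\le\varepsilon$. For a starting point $w_0$, put $R=\operatorname{dist}(w_0,S)$ and $\kappa=LR/\varepsilon$.

Large instances of (1) are commonly solved using only values of $T$ and projections onto $\Omega$, following Solodov and Svaiter [20]. Ibrahim, Kumam, Sun, Chaipunya and Abubakar [12] added an inertial step to one such method, due to Gao and He [7]. Under the hypotheses above, their Theorem 3.4 states that $\liminf\|T(w_k)\|=0$ and that the iterates converge to a solution. It gives no rate, and the benefit of inertia is supported by experiments. Later work relaxes monotonicity [10] or Lipschitz continuity [9], and supplies nonasymptotic estimates [11].

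The usual Fejér estimate for hyperplane projection methods gives an $\varepsilon$-solution in $O(\kappa^2)$ evaluations. Without constraints, anchoring reduces this to $O(\kappa)$ [22, 15]; see also [5]. If $T$ is exactly a gradient, inertia takes the square root of both bounds [18, 14].

Less is known between these two cases. Chen, Lan and Ouyang [4] accelerate the sum of a gradient and a monotone map, but they must evaluate the two summands separately. Spectral methods [16, 2] need no splitting, but their accelerated guarantees are for affine maps or hold near a solution. Ochoa, Abdelgalil and Poveda [19] show that a small non-gradient term can destabilize Nesterov's differential equation, and that restarting restores stability.

This paper keeps the hypotheses of [12, Theorem 3.4] and strengthens its conclusion, using a different inertial method. The iterates converge to the solution nearest to $w_0$, and their cost is governed by an asymmetry bound $\beta\in[0,L]$ (Definition 2.1). One may always take $\beta=\operatorname{ess\,sup}\frac12\|T'-T'^\top\|$, so no assumption is added. The table lists evaluation counts for $\kappa\ge1$. The last row assumes a first trial step of at least $1/L$ and omits an additive logarithm.

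| | General $\Omega$ | $\Omega=\mathbb R^n$ |
|---|---|---|
| Known, monotone $T$ | $\kappa^2$ | $\kappa$ |
| Known, gradient $T$ | $\kappa$ | $\sqrt\kappa$ |
| Theorem 3.5 | $\kappa+\sqrt{\beta/L}\,\kappa^2$ | $\sqrt\kappa+\sqrt{\beta/L}\,\kappa$ |

One method thus recovers all four known orders, and it improves on the general bounds when $\beta\ll L$ and $\kappa\gg1$. Theorem 4.1 shows that no deterministic method does better in high dimension. To our knowledge, these are the first global bounds with the optimal dependence on asymmetry for nonlinear maps accessed only through their values.

Several ingredients are borrowed. The inertial step is Nesterov's [18], and recursive regularization comes from [1, 14]. The anchored outer step follows [13, 22, 15], with a relative error test in the manner of [21]. Line integrals of monotone maps were combined with Stokes' theorem in [8]. The lower bound uses the resisting oracle of [17, 3]. The main new steps are the stability estimate of Lemma 3.1, the adaptation to an unknown $\beta$, and the hard instances of Section 4.

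Section 2 contains the tools and the algorithm. Section 3 proves convergence and the upper bounds. Section 4 proves the lower bounds and gives an application to signal recovery.

## 2. Preliminaries and algorithm

The letters $c,C$ denote positive absolute constants that may change from line to line. Let $P_\Omega$ be the projection onto $\Omega$. The map $I-P_\Omega$ is nonexpansive and is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,\Omega)^2$. Its Jacobian is therefore symmetric and positive semidefinite almost everywhere. Moreover,

$$\langle u-P_\Omega(u),u-w\rangle\ge\operatorname{dist}(u,\Omega)^2\qquad(u\in\mathbb R^n,\ w\in\Omega). \tag{2}$$

**Definition 2.1.** A number $\beta\in[0,L]$ is an *asymmetry bound* for $T$ if, at almost every point, the Jacobian $J$ of $T$ satisfies

$$\tfrac14\|(J-J^\top)d\|^2\le\beta\langle Jd,d\rangle+\beta^2\|d\|^2\qquad\text{for all } d\in\mathbb R^n. \tag{3}$$

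**Remark 1.** Since $\langle Jd,d\rangle\ge0$, the essential supremum of $\frac12\|J-J^\top\|$ is an asymmetry bound. Much smaller bounds may exist. For example, take the central difference discretization of $-w''+w'+\varphi(w)$ on $(0,1)$, with mesh $h$, zero boundary values, and $\varphi$ nondecreasing and Lipschitz. Then $L$ has order $h^{-2}$ and $\|J-J^\top\|$ has order $h^{-1}$. Yet (3) holds with $\beta=1$, because $\frac14\sum(d_{i+1}-d_{i-1})^2\le\sum(d_{i+1}-d_i)^2$.

Line integrals will replace function values in the analysis. For a continuous monotone map $G$ and points $x,y,p$, write $y_s=y+s(x-y)$ for $0\le s\le1$, and set

$$\Phi(y,x)=\int_0^1\langle G(y_s),x-y\rangle\,ds,\qquad D(x,y)=\Phi(y,x)-\langle G(y),x-y\rangle,$$

$$\Gamma(p,y,x)=\Phi(p,y)+\Phi(y,x)+\Phi(x,p).$$

The function $\Phi$ is antisymmetric, so $|\Gamma|$ does not depend on the order of its arguments. Monotonicity gives

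$$\langle G(y),x-y\rangle\le\Phi(y,x)\le\langle G(x),x-y\rangle,\qquad 0\le D(y_s,y)\le D(x,y). \tag{4}$$

**Lemma 2.2.** *Let $G$ be monotone and $K$-Lipschitz, and let $b\ge0$. Suppose that its Jacobian satisfies, almost everywhere,*

$$\|(J-J^\top)d\|^2\le4b\langle Jd,d\rangle\qquad\text{for all } d. \tag{5}$$

*Then*

$$|\Gamma(p,y,x)|\le\sqrt{bK}\,\|y-p\|\,\|x-y\|. \tag{6}$$

*If also $G(0)=0$ and $0<\theta\le1$, then*

$$|\Gamma(0,y,x)|\le2\sqrt b\,\|x-y\|\max_{0\le s\le1}\Big(\langle G((1-\theta)y_s),y_s\rangle^{1/2}+\theta\sqrt K\|y_s\|\Big). \tag{7}$$

*Proof.* First let $G$ be smooth. Stokes' theorem gives

$$\Gamma(p,y,x)=\int_0^1\!\!\int_0^1 r\,\langle(J-J^\top)(y_s-p),x-y\rangle\,dr\,ds,\qquad J=G'(p+r(y_s-p)).$$

By skew symmetry, the vector $y_s-p$ in the inner product can be replaced by $y-p$. Since $\|J-J^\top\|\le2\sqrt{bK}$, this proves (6).

For $p=0$, the absolute value of the integrand is at most $2\sqrt b\,\|x-y\|\langle G'(ry_s)y_s,y_s\rangle^{1/2}$. By Cauchy–Schwarz, the integral of the last factor over $0\le r\le1-\theta$ is at most $\langle G((1-\theta)y_s)-G(0),y_s\rangle^{1/2}$. Its integral over the remaining interval is at most $\theta\sqrt K\|y_s\|$. This gives (7).

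The conditions imposed on $J$ define a closed convex set of matrices, so mollification preserves them. The mollified maps converge uniformly to $G$, and the general case follows. ∎

Given a map $G$, a point $q$ and an integer $m\ge1$, start from $x_{-1}=x_0=q$ and take the inertial steps

$$y_i=x_i+\frac{i-1}{i+2}(x_i-x_{i-1}),\qquad x_{i+1}=y_i-\tfrac18G(y_i)\qquad(0\le i<m). \tag{8}$$

Denote the result $x_m$ by $\mathcal N(G,q,m)$.

**Algorithm 2.3.** (Adaptive Inertial Projection Algorithm)

Throughout, $F=\tau T+I-P_\Omega$, with the current value of $\tau$.

**(Step 0)** Take $w_0\in\Omega$ and $\tau_0>0$. Put $\tau=\tau_0$, $u=w_0$, $t=0$ and $j=k=0$.

**(Step 1)** Compute

$$t^+=t+\tfrac12 4^j,\qquad v_0=w_0+\frac t{t^+}(u-w_0),\qquad q_0=v_0-4^j\frac t{t^+}F(u).$$

**(Step 2)** For $l=0,\dots,j$, put $G_l(x)=F(x)+4^{l-j}(x-v_l)$ and compute

$$q_{l+1}=\mathcal N(G_l,q_l,400\cdot2^{j-l}),\qquad v_{l+1}=\tfrac14(v_l+3q_{l+1}).$$

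Set $u^+=q_{j+1}$. For each pair $(x_{i+1},y_i)$ produced by (8), and for the pair $(u^+,P_\Omega(u^+))$, check that

$$\|F(x)-F(y)\|\le2\|x-y\|. \tag{9}$$

If a check fails, go to Step 5.

**(Step 3)** If

$$\|4^jF(u^+)+u^+-v_0\|\le\tfrac14\|u^+-q_0\|, \tag{10}$$

put $w_{k+1}=P_\Omega(u^+)$, $u=u^+$ and $t=t^+$, increase $j$ and $k$ by one, and return to Step 1.

**(Step 4)** If $j\ge1$, decrease $j$ by one and return to Step 1.

**(Step 5)** Halve $\tau$ and put $j=0$. Replace $t$ by $2t$ if $\Omega=\mathbb R^n$, and by $0$ otherwise. Return to Step 1.

**Remark 2.** We call one pass from Step 1 a *trial at level $j$*. It is *accepted* if it produces a new iterate. A *stage* consists of all trials with the same $\tau$. A trial at level $j$ uses at most $C2^j$ evaluations of $T$ and $P_\Omega$. The checks can be made as the points are generated, so only a fixed number of vectors is stored.

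## 3. Convergence analysis

The assumptions are those of [12].

**(A1)** $S\ne\emptyset$.

**(A2)** $T$ is monotone and $L$-Lipschitz on $\mathbb R^n$.

We take $L\ge1/\tau_0$, enlarging $L$ if necessary. No enlargement is needed when $1/\tau_0$ is a nonzero difference quotient of $T$. Let $\beta$ be any asymmetry bound.

The first lemma shows that (8) retains its accelerated behaviour for about $(bK)^{-1/2}$ steps, although $G$ need not be a gradient.

**Lemma 3.1.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $G$ be $\mu$-strongly monotone and $K$-Lipschitz, with $K\ge1$, and let it satisfy (5). Let $x^*$ be its zero, and put $\nu=\sqrt{bK}$. Suppose that $m\nu\le c_0$ and that the points in (8) satisfy*

$$\|G(x_{i+1})-G(y_i)\|\le3\|x_{i+1}-y_i\|\qquad(0\le i<m). \tag{11}$$

*Then*

$$\|x_m-x^*\|\le\frac8{m\sqrt\mu}\|q-x^*\|,\qquad\|G(x_m)\|\le\frac{63}m\|q-x^*\|.$$

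*Proof.* Translate so that $x^*=0$. Put $f(x)=\Phi(0,x)$, so that $f(x)\ge\frac\mu2\|x\|^2$. The definitions give

$$f(x)=f(y)+\langle G(y),x-y\rangle+D(x,y)-\Gamma(0,y,x). \tag{12}$$

With $\theta_i=2/(i+2)$ and $z_i=x_i+\frac{i-1}2(x_i-x_{i-1})$, the steps (8) become

$$y_i=(1-\theta_i)x_i+\theta_iz_i,\qquad z_{i+1}=z_i-\frac{G(y_i)}{8\theta_i},\qquad x_{i+1}=(1-\theta_i)x_i+\theta_iz_{i+1}.$$

Define

$$E_i=\frac{i(i+2)}{16}f(x_i)+\|z_i\|^2,\qquad Z=\max_{0\le i\le m}\sqrt{E_i}.$$

Fix $i<m$, and abbreviate $\theta=\theta_i$, $y=y_i$ and $g=G(y)$. The points $x_i,y,x_{i+1}$ are convex combinations of $z_0,\dots,z_{i+1}$, so their norms are at most $Z$. Also,

$$\|x_i-y\|\le2\theta Z,\qquad\|x_{i+1}-y\|\le2\theta Z,\qquad\|g\|\le16\theta Z,\qquad\nu\le\theta.$$

We first note that $f(y)\le C\theta^2Z^2$. For $i=0$ this follows from $f(y)\le\langle g,y\rangle$. For $i\ge1$, equations (12) and (6) give

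$$f(y)\le\frac{16Z^2}{i(i+2)}+32\theta^2Z^2+2\nu\theta Z^2\le46\theta^2Z^2.$$

Next we bound the last term of (12). Put

$$D_0=D(0,y)=\langle g,y\rangle-f(y)\ge0.$$

Let $x$ be either $x_i$ or $x_{i+1}$. Take $p$ on the segment $[y,x]$, and put $p'=(1-\theta)p$. By (4) and (6),

$$\begin{aligned}
\theta\langle G(p'),p\rangle\le\Phi(p',p)&\le\Phi(p',y)+\Phi(y,p)+\nu\|p-p'\|\|p-y\|\\
&\le\theta\langle g,p\rangle+D(x,y)+2\nu\theta^2Z^2\\
&\le\theta D_0+D(x,y)+C\theta^3Z^2.
\end{aligned}$$

The last line uses $\langle g,p\rangle=D_0+f(y)+\langle g,p-y\rangle$. Substitute this into (7), and use $\sqrt b\le\nu\le\theta$:

$$\begin{aligned}
|\Gamma(0,y,x)|&\le4\nu Z\sqrt{\theta\,(\theta D_0+D(x,y))}+C\nu\theta^2Z^2\\
&\le\tfrac14\big(\theta D_0+D(x,y)\big)+C\nu\theta^2Z^2.
\end{aligned} \tag{13}$$

By (4) and (11), $D(x_{i+1},y)\le\frac3{64}\|g\|^2$. Hence (12) and (13) yield the first two of the relations

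$$\begin{aligned}
f(x_{i+1})&\le f(y)-\tfrac1{16}\|g\|^2+\tfrac\theta4D_0+C\nu\theta^2Z^2,\\
f(y)&\le f(x_i)+\langle g,y-x_i\rangle+\tfrac\theta4D_0+C\nu\theta^2Z^2,\\
f(y)&=\langle g,y\rangle-D_0.
\end{aligned}$$

Add them with weights $1$, $1-\theta$ and $\theta$. The total coefficient of $D_0$ is negative, so

$$\begin{aligned}
f(x_{i+1})-(1-\theta)f(x_i)&\le\theta\langle g,z_i\rangle-\tfrac1{16}\|g\|^2+C\nu\theta^2Z^2\\
&=4\theta^2\big(\|z_i\|^2-\|z_{i+1}\|^2\big)+C\nu\theta^2Z^2.
\end{aligned}$$

Dividing by $4\theta^2$ and using $(i+1)(i+3)\le(i+2)^2$ gives $E_{i+1}\le E_i+C\nu Z^2$. Thus $Z^2\le\|q\|^2+Cm\nu Z^2$, and a sufficiently small $c_0$ ensures $Z^2\le2\|q\|^2$.

The first assertion now follows from $\mu m^2\|x_m\|^2/32\le E_m$. For the second, (8) and (11) give

$$\|G(x_m)\|\le11\|x_m-y_{m-1}\|\le\frac{44Z}{m+1}\le\frac{63}m\|q\|.\qquad∎$$

From now on, put $c_1=c_0/400$ and $\nu_\tau=\sqrt{\tau\beta(\tau L+2)}$.

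**Lemma 3.2.** *A trial that passes the checks (9) and satisfies $2^j\nu_\tau\le c_1$ is accepted. Consequently $\tau\ge c/L$ throughout the algorithm, there are at most $C\log(2\tau_0L)$ stages, and $\nu_\tau\le C\tau\sqrt{L\beta}$.*

*Proof.* The map $G_l$ is $\mu_l$-strongly monotone with $\mu_l=4^{l-j}\le1$, and it is Lipschitz with $K=\tau L+2$. Since $\tau\beta\le\nu_\tau^2\le4^{-j}\le\mu_l$, condition (3) implies (5) for $G_l$ with $b=\tau\beta$. The checks (9) imply (11). Lemma 3.1 therefore applies to every call in Step 2.

Let $x_l^*$ be the zero of $G_l$, and put $d_l=\|q_l-x_l^*\|$ and $\eta=1/50$. Then $\|q_{l+1}-x_l^*\|\le\eta d_l$. For $l<j$ we have

$$G_{l+1}(x)=G_l(x)+3\mu_l(x-q_{l+1}). \tag{14}$$

Monotonicity of $G_l$ gives $\langle q_{l+1}-x_{l+1}^*,x_{l+1}^*-x_l^*\rangle\ge0$, and hence $d_{l+1}\le\|q_{l+1}-x_l^*\|$. Thus $d_l\le\eta^ld_0$. Summing the bounds $\|q_{l+1}-q_l\|\le(1+\eta)d_l$ gives

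$$\|u^+-q_l\|\le\tfrac{51}{49}\eta^ld_0.$$

The left side of (10) equals $4^j\|G_0(u^+)\|$. By (14) and the second assertion of Lemma 3.1, it is at most

$$\tfrac{63}{400}(4\eta)^jd_0+\sum_{l=1}^j3\cdot4^{l-1}\cdot\tfrac{51}{49}\eta^ld_0\le0.23\,d_0.$$

On the other hand,

$$\|u^+-q_0\|\ge d_0-\|q_1-x_0^*\|-\|u^+-q_1\|\ge0.95\,d_0.$$

This proves (10).

Now suppose $\tau\le c_1^2/(3L)$. Then $F$ is $2$-Lipschitz and $\nu_\tau\le c_1$. All checks pass and every trial at level $0$ is accepted, so Step 5 is never reached. Hence $\tau\ge c_1^2/(6L)$ always, and the remaining claims follow. ∎

**Lemma 3.3.** *After every accepted trial,*

$$\|F(u)\|\le\frac Rt,\qquad\operatorname{dist}(u,\Omega)\le\frac R{2\sqrt t},\qquad\|T(w_k)\|\le\frac{3R}{\tau\sqrt t}. \tag{15}$$

*If $\Omega=\mathbb R^n$, then $\|T(w_k)\|\le R/(\tau t)$. Moreover, each accepted trial satisfies*

$$t^+u^+-tu=(t^+-t)\big(w_0+\xi-2t^+F(u^+)\big), \tag{16}$$

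*where the vectors $\xi$ belonging to one stage satisfy $\sum\|\xi\|^2\le R^2/3$.*

*Proof.* Translate so that $w_0=0$. Put

$$s=tF(u),\qquad W=-\langle s,u\rangle-\|s\|^2,$$

and define $s^+,W^+$ in the same way from $t^+,u^+$.

For an accepted trial, let $e=4^jF(u^+)+u^+-v_0$ and $\xi=t^+e/(t^+-t)$. Since $4^j=2(t^+-t)$, identity (16) holds. We also have

$$u^+-q_0=e-\frac{4^j}{t^+}(s^+-s),$$

so (10) implies $\|\xi\|\le\frac23\|s^+-s\|$.

Identity (16) can be written in the two forms

$$t(u^+-u)=(t^+-t)(\xi-2s^+-u^+),\qquad t^+(u^+-u)=(t^+-t)(\xi-2s^+-u).$$

Insert these into $tt^+\langle F(u^+)-F(u),u^+-u\rangle\ge0$ and divide by $t^+-t$:

$$\begin{aligned}
0&\le\langle s^+,\xi-2s^+-u^+\rangle-\langle s,\xi-2s^+-u\rangle\\
&=W^+-W-\|s^+-s\|^2+\langle s^+-s,\xi\rangle.
\end{aligned}$$

It follows that

$$W^+-W\ge\tfrac13\|s^+-s\|^2\ge\tfrac34\|\xi\|^2. \tag{17}$$

Initially $W=0$. Step 5 leaves $W$ unchanged if $\Omega=\mathbb R^n$, and resets it to $0$ otherwise. Thus $W\ge0$ at all times.

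Choose $w^*\in S$ with $\|w^*\|=R$. Monotonicity and (2) give $\langle F(u),u-w^*\rangle\ge\operatorname{dist}(u,\Omega)^2$. Hence

$$0\le W+t\operatorname{dist}(u,\Omega)^2\le R\|s\|-\|s\|^2\le R^2/4.$$

This proves the first two bounds in (15). With (17), it also proves the bound on $\sum\|\xi\|^2$.

Finally, $F(w_k)=\tau T(w_k)$ and $t\ge\frac12$. The last check in Step 2 therefore gives

$$\tau\|T(w_k)\|\le\|F(u)\|+2\operatorname{dist}(u,\Omega)\le3R/\sqrt t.$$

If $\Omega=\mathbb R^n$, then $w_k=u$ and the first bound in (15) applies directly. ∎

**Lemma 3.4.** *Consider any trial, and let $\Delta$ be the total increase of $t$ during the earlier trials of its stage. Up to and including this trial, the stage uses at most $C(1+\sqrt\Delta+\nu_\tau\Delta)$ evaluations of $T$ and $P_\Omega$.*

*Proof.* Let $\Sigma$ be the sum of $2^j$ over the earlier accepted trials of the stage. The corresponding sum of $4^j$ is $2\Delta$.

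Consider a trial at level $j\ge1$ that is either unaccepted or the current one. Charge it to the latest preceding accepted trial at level $j-1$. No trial is charged twice, because returning to level $j$ after a rejection there requires a new acceptance at level $j-1$. An unaccepted trial at level $0$ ends the stage. The total cost is therefore at most $C(1+3\Sigma)$.

Suppose that $2^{j+1}\nu_\tau\le c_1$. By Lemma 3.2, Step 4 is never reached at levels $0,\dots,j+1$, so level $j$ is used at most once in the stage. These levels contribute at most $2\sqrt{2\Delta}$ to $\Sigma$. Every other level satisfies $2^j\le(2\nu_\tau/c_1)4^j$, so the other levels contribute at most $4\nu_\tau\Delta/c_1$. ∎

**Theorem 3.5.** *Let (A1) and (A2) hold with $L\ge1/\tau_0$, and let $\beta$ be any asymmetry bound for $T$. Algorithm 2.3 generates an infinite sequence $\{w_k\}\subset\Omega$ with*

$$\lim_{k\to\infty}w_k=P_S(w_0),\qquad\lim_{k\to\infty}\|T(w_k)\|=0.$$

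*For every $\varepsilon>0$, it produces an $\varepsilon$-solution within*

$$C\left(\log(2\tau_0L)+\frac{LR}\varepsilon+\sqrt{\frac\beta L}\,\frac{L^2R^2}{\varepsilon^2}\right) \tag{18}$$

*evaluations of $T$ and $P_\Omega$. If $\Omega=\mathbb R^n$, the bound improves to*

$$C\left(\log(2\tau_0L)+\sqrt{\frac{LR}\varepsilon}+\frac{\sqrt{L\beta}\,R}\varepsilon\right). \tag{19}$$

*Proof.* By Lemma 3.2 there is a last stage. It contains infinitely many accepted trials, since each rejection lowers the level. Hence $t\to\infty$ in this stage, and $\xi\to0$ by Lemma 3.3.

The zero set of a continuous monotone map on $\mathbb R^n$ is closed and convex, so $w^*=P_S(w_0)$ is well defined. Put $r=\|u-w^*\|$ and $r^+=\|u^+-w^*\|$. Subtract $(t^+-t)w^*$ from both sides of (16) and take the inner product with $u^+-w^*$. Since $\langle F(u^+),u^+-w^*\rangle\ge0$,

$$t^+(r^+)^2\le t\,rr^++(t^+-t)\chi,\qquad\chi=\langle w_0-w^*+\xi,u^+-w^*\rangle. \tag{20}$$

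In particular $t^+r^+\le tr+(t^+-t)(R+\|\xi\|)$, so the accepted points $u$ are bounded. By (15), their cluster points belong to $S$. The characterization of $P_S(w_0)$ then gives $\limsup\chi\le0$.

Inequality (20) also implies $t^+(r^+)^2\le tr^2+2(t^+-t)\chi$. Summing over the last stage and dividing by $t\to\infty$ shows that $r\to0$. Thus $w_k=P_\Omega(u)\to w^*$, and $T(w_k)\to0$ by continuity.

For (18), consider the trials up to the one that produces the first $\varepsilon$-solution. At the start of each, (15) gives $t\le9R^2/(\tau\varepsilon)^2$. By Lemmas 3.2 and 3.4, those belonging to one stage cost at most

$$C\left(1+\frac R{\tau\varepsilon}+\frac{\sqrt{L\beta}\,R^2}{\tau\varepsilon^2}\right).$$

The values of $1/\tau$ double from stage to stage and never exceed $CL$. Summation proves (18).

If $\Omega=\mathbb R^n$, Step 5 preserves $\tau t$. Hence $\tau t\le R/\varepsilon$ at the start of each trial under consideration, and the increments from the different stages satisfy $\sum\tau\Delta\le R/\varepsilon$. Therefore

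$$\sum\sqrt\Delta\le\sqrt{R/\varepsilon}\,\sum\tau^{-1/2}\le C\sqrt{LR/\varepsilon},\qquad\sum\nu_\tau\Delta\le C\sqrt{L\beta}\,R/\varepsilon.$$

Lemma 3.4 now gives (19). ∎

**Corollary 3.6.** *Under the hypotheses of Theorem 3.5, let $\Omega=\mathbb R^n$. Suppose that $\|T(w)\|\ge\mu\operatorname{dist}(w,S)$ for all $w$, where $0<\mu\le L$. Restart the algorithm from the current iterate, keeping $\tau$, whenever the residual is at most half its value at the last starting point. For $0<\varepsilon\le\|T(w_0)\|$, an $\varepsilon$-solution is found within*

$$C\left(\log(2\tau_0L)+\frac{\sqrt{L(\mu+\beta)}}\mu\log\frac{2\|T(w_0)\|}\varepsilon\right)$$

*evaluations. The value of $\mu$ need not be known.*

*Proof.* In each run, the ratio of the initial distance to the target residual is at most $2/\mu$. The bound $\tau\ge c/L$ persists across runs. By the proof of (19), a run costs $C\sqrt{L(\mu+\beta)}/\mu$, plus $C$ for each halving of $\tau$. There are at most $\lceil\log_2(\|T(w_0)\|/\varepsilon)\rceil$ runs, and at most $C\log(2\tau_0L)$ halvings in total. ∎

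## 4. Worst-case examples

We now show that the polynomial terms in (18) and (19) are necessary. The competing method may know $\Omega,L,\beta,R$ and may evaluate $T$ outside $\Omega$.

**Theorem 4.1.** *Let $N\ge1$, $n\ge CN\log(2N)$, $L,R>0$ and $0\le\beta\le L$. Let $\Omega$ be either $\mathbb R^n$ or the half-space $\mathbb R^{n-1}\times[0,\infty)$. Consider a deterministic method that makes $N$ adaptive evaluations and returns $w\in\Omega$. There is a smooth monotone $L$-Lipschitz map $T$, with $\frac12\|T'-T'^\top\|\le\beta$ everywhere and a zero in $\Omega$ of norm at most $R$, for which*

$$\|T(w)\|\ge\begin{cases}cLR\,\varrho&\text{if }\Omega=\mathbb R^n,\\ cLR\sqrt\varrho&\text{if }\Omega\text{ is the half-space},\end{cases}\qquad\varrho=\frac1{N^2}+\frac{\sqrt{\beta/L}}N.$$

*Thus a guarantee $\|T(w)\|\le\varepsilon$ requires $N\ge c(\sqrt\kappa+\sqrt{\beta/L}\,\kappa)$ in the first case and $N\ge c(\kappa+\sqrt{\beta/L}\,\kappa^2)$ in the second, where $\kappa=LR/\varepsilon$.*

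*Proof.* We begin with a linear map that reveals one coordinate per evaluation. Put

$$\delta=\sqrt{\beta/L},\qquad h=\frac1{4N},\qquad a=1-h,\qquad\mu=\frac{h^2}a+\frac{\delta^2h}{2(h+\delta)}.$$

Then $\varrho/32\le\frac12h(h+\delta)\le\mu\le1$. Let $B$ be the backward shift on $\ell^2$, given by $(Bz)_i=z_{i+1}$, and define

$$M_\infty=(\mu+2)I-B-B^\top-\frac{\delta^2}2(I-B)\big((1+\delta)I-B\big)^{-1}.$$

The last term is omitted when $\delta=0$. This is a real Toeplitz operator. Its symbol on $|\omega|=1$ is

$$\lambda=\mu+|\sigma|^2-\frac{\delta^2}2\,\frac\sigma{\sigma+\delta},\qquad\sigma=1-\omega.$$

Since $\operatorname{Re}\sigma=|\sigma|^2/2$, for $\delta>0$ we have

$$\left|\frac\sigma{\sigma+\delta}\right|\le1,\qquad\operatorname{Re}\frac\sigma{\sigma+\delta}=\frac{(1+\delta/2)|\sigma|^2}{|\sigma+\delta|^2}\le\frac{2|\sigma|^2}{\delta^2}.$$

Thus $\operatorname{Re}\lambda\ge\mu$, $|\lambda|\le6$ and $|\operatorname{Im}\lambda|\le\delta^2/2$. By Parseval's identity, both $M_\infty$ and its leading $m\times m$ section $M$ satisfy

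$$\langle Mz,z\rangle\ge\mu\|z\|^2,\qquad\|M\|\le6,\qquad\|M-M^\top\|\le\delta^2.$$

Let $V_i$ be the span of the first $i$ coordinate vectors, with $V_0=\{0\}$. Then $MV_i\subseteq V_{i+1}$. Consider the unit vector $\zeta=\sqrt{1-a^2}\,(1,a,a^2,\dots)$. We have $B\zeta=a\zeta$ and $B^\top\zeta-a^{-1}\zeta\in V_1$, so the choice of $\mu$ gives $M_\infty\zeta\in V_1$.

Define $z^*\in\mathbb R^m$ by $Mz^*=M_\infty\zeta$. The tail of $\zeta$ after coordinate $m$ has norm $a^m$, and therefore

$$\|z^*-\zeta\|\le(1+6/\mu)a^m.$$

For $m=\lceil4N\log(772N^2)\rceil$ this is at most $1/4$. Since $\operatorname{dist}(\zeta,V_N)=a^N\ge3/4$, we obtain

$$\|z^*\|\le\tfrac54,\qquad\|z-z^*\|\ge\tfrac12\quad(z\in V_N). \tag{21}$$

Next we add a coordinate that makes the constraint matter without increasing the asymmetry. Fix a smooth function $\psi:\mathbb R\to[0,1]$ with $\psi(0)=0$ and $\psi=1$ on $[\frac14,\infty)$. The Hessian of $(z,y)\mapsto\psi(\|z-z^*\|^2)\sin y$ has norm at most $1/\gamma$ for some absolute $\gamma\in(0,1]$. On $\mathbb R^m\times\mathbb R$, set

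$$H(z,y)=\gamma\mu\,\psi(\|z-z^*\|^2)\sin(y/\sqrt\mu),\qquad T_0(z,y)=\big(M(z-z^*),y\big)+\nabla H(z,y).$$

The quadratic form of $\nabla^2H$ in a direction $(d,e)$ has absolute value at most $\mu\|d\|^2+e^2$. Hence $T_0$ is monotone and $7$-Lipschitz. Also $\|T_0'-T_0'^\top\|\le\delta^2$ and $T_0(z^*,0)=0$.

For $z\in V_N$, (21) gives

$$T_0(z,y)=\big(M(z-z^*),\ y+\gamma\sqrt\mu\cos(y/\sqrt\mu)\big). \tag{22}$$

The first component has norm at least $\mu/2$. The second is nondecreasing in $y$, so it is at least $\gamma\sqrt\mu$ when $y\ge0$.

It remains to hide the coordinates. Let $U$ be an $(n-1)\times m$ matrix with orthonormal columns, put $Q=\operatorname{diag}(U,1)$, and define

$$T(w)=\frac{4LR}{35}\,Q\,T_0\!\left(\frac5{4R}Q^\top w\right).$$

For every such $U$, this map is smooth, monotone and $L$-Lipschitz, with $\frac12\|T'-T'^\top\|\le\beta$. It vanishes at $\frac{4R}5(Uz^*,0)\in\Omega$, a point of norm at most $R$.

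We choose $U$ while running the method. When the $i$-th query $(x_i,y_i)$ is made, take column $i$ orthogonal to the earlier columns and to $x_1,\dots,x_i$. All later columns will also be orthogonal to $x_i$, so $U^\top x_i\in V_{i-1}$. By (22), the answer depends only on the columns already chosen.

When the method returns $(x_{N+1},y_{N+1})$, choose the remaining columns orthogonal to $x_1,\dots,x_{N+1}$. This is possible if $n\ge m+N+2$. All answers agree with the resulting map $T$, and $U^\top x_{N+1}\in V_N$. The two estimates following (22), together with $\mu\ge\varrho/32$, prove the theorem. ∎

### 4.1. Application to signal recovery

In tomographic reconstruction, the available back-projector $\tilde A$ often differs from the transpose of the forward operator $A$. A positive shift is a known way to restore convergence [6]. With data $b$ and a convex penalty $r$, such as a Huber approximation of the $\ell_1$-norm, this leads to the equation

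$$T(x)=\tilde A(Ax-b)+\nabla r(x)+\alpha x=0,\qquad x\in\mathbb R^n.$$

In general $T$ is not a gradient. Without $A^\top$, its natural splitting into a gradient and a remainder cannot be evaluated directly.

Suppose that $\|A\|\le1$, that $\nabla r$ is $1$-Lipschitz, and that $\|\tilde A-A^\top\|\le\eta<\alpha\le1$. Then $T$ is $4$-Lipschitz and $(\alpha-\eta)$-strongly monotone, and $\eta$ is an asymmetry bound. With $\tau_0=1$ and $\varepsilon\le\|T(w_0)\|$, Corollary 3.6 gives an $\varepsilon$-solution in

$$O\!\left(\frac{\sqrt\alpha}{\alpha-\eta}\log\frac{2\|T(w_0)\|}\varepsilon\right)$$

evaluations. The general bound for strongly monotone Lipschitz maps has $1/(\alpha-\eta)$ in place of the first factor. For $\alpha\ge2\eta$ our factor is $O(\alpha^{-1/2})$, the order that Nesterov's method attains with the exact transpose.

## Conclusion

Under the hypotheses of [12, Theorem 3.4], Algorithm 2.3 converges to the nearest solution and adapts to the unknown asymmetry of $T$. Apart from the logarithmic cost of adjusting a first step $\tau_0\ge1/L$, its evaluation counts are optimal for deterministic methods in high dimension, both with and without constraints. There is no gain in order when $\beta$ is comparable to $L$. The constants were chosen to keep the proofs short, and no numerical performance is claimed.
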